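# Disentangling Without the Curse of Dimensionality: Factorizing Group Orbits from Pairwise Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry-based disentangling aims to split the orbit of an unknown group into its factors without supervision. The existing geometric solution assumes that the metric is known and that the factors have nontrivial holonomy. It has no finite-sample guarantee, and its nearest-neighbour graph needs exponentially many samples in the number $m$ of factors. We determine when this exponential cost is necessary. Given approximate pairwise distances, we recover the number of factors and the metric of each factor with polynomially many samples, in polynomial time. The factors may be flat, repeated, disconnected and strongly dependent. The degree of the polynomial depends only on the shapes of the individual factors. Given instead an isometric embedding of the samples, every method needs $e^{\Omega(m)}$ samples, even for independent factors and an embedding of constant reach.

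## 1 Introduction

Statistical independence alone does not identify the factors behind nonlinear data [3]. Higgins et al. [1] proposed to define the factors by symmetry: the data form an orbit of a product of groups, and each group moves one factor. This raises the question of whether the factorization can be learned from unlabelled points of the orbit. Pfau et al. [2] gave a partial answer for the case where the true metric is known and the factors have nontrivial holonomy. The projections onto the factors are harmonic for a connection Laplacian on symmetric matrices, and their algorithm, GeoManCEr, approximates this operator on a nearest-neighbour graph. However, typical points of a product of $m$ factors are at distance of order $\sqrt m$, so a sample has no near neighbours until its size is exponential in $m$. Each factor on its own is low-dimensional. We therefore ask whether the product can be factorized long before the sample fills it.

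**Our approach.** We replace local differences by an identity that holds at every sample separately. On a group orbit, the squares of an orthonormal basis of an invariant function space sum to a constant. Each factor thus supplies a quadratic form, in the distances to the other samples, that is constant on the data. Conversely, a quadratic form that is constant on the data cannot couple two factors. These forms make up the near-kernel of an explicit energy on symmetric matrices, which we call the *harmonic space*. A random harmonic matrix yields functions of single factors, and a test on their joint support sorts them by factor.

**Contributions.** We prove three results. (1) **Polynomial-time disentangling.** Products of compact orbits can be factorized from polynomially many noisy distances, with no assumption of independence or nontrivial holonomy (Theorem 3). (2) **A finite certificate of indecomposability.** If an orbit is not a metric product, finitely many eigenfunctions of its squared distance witness this robustly (Proposition 1). (3) **A lower bound for local metric information.** In the embedding model of [2], exponentially many samples are unavoidable (Theorem 4).

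## 2 Related Work

**Geometric disentangling.** The closest work is [2], whose theorem concerns the Laplacian of the underlying manifold. Zhang, Moscovich and Singer [4] factorize product manifolds through eigenvectors of the scalar graph Laplacian, which again relies on neighbourhoods in the whole product. Fumero et al. [5] use pairs of samples that differ in one factor. Uniqueness of the decomposition is known for complete Riemannian manifolds [6] and finite-dimensional geodesic spaces [7], but these results assume access to the entire space. To our knowledge, no earlier method factorizes general products of orbits with a sample size polynomial in $m$.

**Source separation and spectral tools.** Lifting constant-norm constraints to linear equations on matrices, and then diagonalizing, is the idea of the analytical constant modulus algorithm [8], which separates finite linear mixtures of unit-modulus signals. Our mixture is infinite-dimensional and ill-conditioned, the shapes are unknown, and one factor can produce many constraints. We also use multidimensional scaling on metric measure spaces [9], optimal design [10], block diagonalization by a random element [11], and Wegner's eigenvalue-averaging argument [12]. Factorized support was proposed as a criterion for disentangling in [13, 14]. Our condition on the sampling law extends the unbiasedness condition used to learn graphical models [15].

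## 3 A Metric Framework for Products of Orbits

**Preliminaries.** A product of metric spaces always carries the metric $d^2=\sum_i d_i^2$. For Riemannian manifolds this is the geodesic distance of the product metric. We write $\|g\|_{BL}$ for the larger of the supremum norm and the Lipschitz constant of $g$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

### 3.1 Factors and Sampling

**Definition 1 (Shape).** A *shape* is a metric space $N$ with at least two points such that:

- $N$ is a homogeneous space of a compact Lie group that acts by isometries;
- its metric is bi-Lipschitz equivalent to the Euclidean distance of a smooth embedding;
- $N$ is not isometric to a product of two spaces with at least two points each.

Circles, spheres and $SO(3)$ with their geodesic distances are shapes, and finite orbits are allowed. The last condition says that we seek the finest factorization.

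Fix a finite family $\mathcal L$ of shapes and $\kappa\in(0,1]$. We study $M=M_1\times\dots\times M_m$, where each $M_i$ is a member of $\mathcal L$ rescaled by a number in $[\kappa,1]$. Let $\mu_i$ be the invariant probability measure on $M_i$.

**Definition 2 (Spread law).** A probability measure $P$ on $M$ is *$\kappa$-spread* if, for every $i$, the conditional law of coordinate $i$ given all the others is at least $\kappa\mu_i$.

**Remark 1.** Take any law on $M$ and resample each coordinate from $\mu_i$ independently with probability $\kappa$. The result is $\kappa$-spread. In particular, all the factors may be strongly correlated, and $P$ need not have a density.

### 3.2 Spectral Coordinates

For a shape $N$ with invariant probability measure $\mu$, put
$$k(x,y)=\int d^2(x,y')\,d\mu(y')-d^2(x,y).$$
The integral does not depend on $x$, so $k$ is symmetric and has mean zero in each variable. Let $T$ be its integral operator on $L^2(\mu)$. Each eigenspace of $T$ with nonzero eigenvalue is finite-dimensional and invariant under the group. It therefore consists of smooth functions, and any orthonormal basis of it satisfies
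$$\sum_s\varphi_s(x)^2=\text{the dimension of the eigenspace}\qquad(x\in N).\tag{1}$$
These functions have mean zero. Let $F_t$ be the sum of the eigenspaces with $|\lambda|\ge t>0$. Define $\Phi_t:N\to F_t$ by $\langle\Phi_t(x),f\rangle=f(x)$, and write $\Pi_E$ for the orthogonal projection onto a subspace $E$.

**Proposition 1 (Finite certificate; proof in Appendix B).** *Every shape has constants $t,c\in(0,1]$ such that $F=F_t$ and $\Phi=\Phi_t$ satisfy the following.*

*(a) $\|\Phi(x)-\Phi(y)\|\ge c\,d(x,y)$ for all $x,y$.*

*(b) If $E',E''\subset F$ are nonzero subspaces with $\dim E'+\dim E''=\dim F$, then some $x,y\in N$ satisfy*
$$\|\Pi_{E'}(\Phi(z)-\Phi(x))\|+\|\Pi_{E''}(\Phi(z)-\Phi(y))\|\ge c\qquad\text{for all }z\in N.$$

We write $k_i,T_i,t_i,F_i,\Phi_i$ for these objects on $M_i$. Rescaling changes the level $t_i$ but not the space $F_i$. Let $r$ be the largest value of $\dim F$ over $\mathcal L$.

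## 4 A Harmonic Analysis of Disentangling

We draw $n$ independent samples from $P$. They are indexed by $a,b,c\in[n]$, and $a_i\in M_i$ is the hidden $i$-th coordinate of sample $a$. Fix $\varepsilon\in(0,1)$ and a known bound $R\ge 2m/(\kappa\varepsilon)$. We use the scales
$$R^{-1}\gg\eta\gg\theta\gg\alpha\gg\zeta\gg\gamma\gg\delta.$$
Each is a sufficiently large power of the preceding one, with exponent depending only on $\mathcal L$. The input is a symmetric matrix $D$ with $|D(a,b)-d^2(a,b)|\le\delta^2$.

The letter $C$ denotes constants that depend on $\mathcal L$ but not on these exponents. An error is *negligible*, written $\approx0$, if its norm is at most $\gamma^{-C}\delta^{1/C}$. Negligible errors remain so under square roots and multiplication by $\gamma^{-C}$. Since $\delta$ is chosen last, they are smaller than every fixed power of $\gamma$ used below.

### 4.1 The Harmonic Space

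Let $\hat{\mathbb E}$ denote the sample average. Give $\mathbb R^n$ the inner product $\hat{\mathbb E}[uv]$, and let $H$ be the projection onto the subspace $V$ of mean-zero vectors. A kernel acts by $(Dw)(a)=\hat{\mathbb E}_b[D(a,b)w(b)]$. We can compute the vectors and the operator
$$z_a=-H\,D(a,\cdot)\in V,\qquad K=-HDH:V\to V.$$
Their hidden components are $z_i(x)=H\big(k_i(x,b_i)\big)_b$ for $x\in M_i$, and $K_i=H\big(k_i(a_i,b_i)\big)_{a,b}H$. Up to errors of norm $\delta^2$, we have $z_a=\sum_i z_i(a_i)$ and $K=\sum_iK_i$.

**Definition 3 (Energy and harmonic space).** The energy of a symmetric operator $W$ on $V$ is the sample variance
$$\mathcal E(W)=\widehat{\operatorname{Var}}_a\,\langle z_a,Wz_a\rangle .$$
The *harmonic space* $\mathcal H$ is spanned by the eigenvectors of this quadratic form, in the Frobenius inner product, whose eigenvalues are at most $\delta^2$.

**Proposition 2 (Harmonic matrices respect the factors; proof in Appendix C.2).** *Suppose $n\ge\delta^{-C}$. With probability at least $1-\varepsilon/2$, every symmetric $W$ with $\|W\|_F\le1$ and $\mathcal E(W)\le\delta^2$ satisfies*
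$$\langle z_i(x),Wz_j(y)\rangle\approx0\qquad(i\ne j,\ x\in M_i,\ y\in M_j).$$

**Example 1 (The dimension does not count factors).** On the circle,
$$k(x,y)=4\sum_{l\ge1}(-1)^{l+1}l^{-2}\cos l(x-y).$$
Every frequency gives an identity $\cos^2lx+\sin^2lx=1$. A single factor therefore contributes arbitrarily many harmonic matrices as $\delta\to0$, and its pieces must be reassembled. The eigenvalues also alternate in sign, so $K$ cannot serve as an inner product.

### 4.2 From Harmonic Matrices to Factors

The algorithm has four steps.

**Step 1 (Make the factors orthogonal).** Maximize $\log\det(I+\eta^{-1}KWK)$, to additive accuracy $1$, over
$$\mathcal C=\{W\succeq0:\ \operatorname{tr}W\le1,\ \mathcal E(W)\le\delta^2\}.$$
Call the result $W_0$, and put $U=W_0^{1/2}$ and $Y=UK$.

**Step 2 (Draw seeds).** Let $\mathcal H_\zeta\subset\mathcal H$ be spanned by the right singular vectors of the map $\mathcal H\ni W\mapsto YWY^*$ with singular value at least $\zeta$. Draw a standard Gaussian $G\in\mathcal H_\zeta$. In an orthonormal eigenbasis of $A=YGY^*$, the *seeds* are the vectors whose eigenvalue has modulus at least $\theta$. Each seed $v$ defines a pseudometric on the sample:
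$$\sigma_v(a,b)=\max\{\langle z_a-z_b,\,WY^*v\rangle:\ W\in\mathcal H,\ \|W\|_F\le1\}.$$
For a set $S$ of seeds, put $\sigma_S=\max_{v\in S}\sigma_v$.

**Step 3 (Group the seeds).** Discard the seeds with $\max_{a,b}\sigma_v(a,b)<\alpha$. A set of seeds *splits* if it has a partition into nonempty parts $S',S''$ such that for all $a,b$ there is $c$ with
$$\sigma_{S'}(a,c)\le\gamma\quad\text{and}\quad\sigma_{S''}(b,c)\le\gamma .$$
Join two remaining seeds if they lie in a set of at most $r+1$ remaining seeds that does not split. The connected components are the *groups*.

**Step 4 (Read off distances).** For each group $S$ and pair $a,b$, find $w_+,w_-\ge0$ with $\hat{\mathbb E}w_\pm=1$, supported in the $\sigma_S$-balls of radius $\gamma$ about $a$ and $b$ respectively, such that $f(c)=\langle z_c,w_+-w_-\rangle$ satisfies
$$|f(c)-f(c')|\le\alpha^{-1}\sigma_S(c,c')+\gamma\qquad\text{for all }c,c'.\tag{2}$$
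This is a linear program. Output $\hat d_S(a,b)=\sqrt{\max\{0,(f(a)-f(b))/2\}}$.

**Theorem 3 (Polynomial-time disentangling; proof in Appendix C).** *For every finite family $\mathcal L$ of shapes there is a constant $p$ with the following property. Let $M$ be as in Section 3.1, let $P$ be $\kappa$-spread, and let $R\ge2m/(\kappa\varepsilon)$. Suppose the squared distances among $n\ge R^p$ independent samples are known to within $R^{-p}$. Then, with probability at least $1-\varepsilon$, the algorithm returns exactly $m$ groups, which can be numbered $S_1,\dots,S_m$ so that*
$$|\hat d_{S_i}(a,b)-d_i(a_i,b_i)|\le\varepsilon\qquad\text{for all }i,a,b.$$
*The running time is $n^{O(p)}$.*

Time is counted in real arithmetic, with symmetric eigendecomposition as a polynomial-time primitive. The algorithm depends on $\mathcal L$ only through $r$ and the exponents of the scales. It is not given the shapes or the group actions.

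### 4.3 Case Study: Poses and Phases

Consider a scene described by $m$ variables, each a three-dimensional rotation, a direction on the sphere, or a periodic phase. Take $\mathcal L=\{SO(3),S^2,S^1\}$.

(1) **Flat factors.** The circles have trivial holonomy. Every constant symmetric tensor on their product is parallel, so the kernel of the connection Laplacian cannot separate them. Identity (1) still holds on each circle.

(2) **Repeated factors.** Copies of one shape have the same spectrum. The randomness of Step 2 removes this degeneracy.

(3) **Dependent factors.** All the objects may move together, provided each keeps a $\kappa$ fraction of independent motion.

Theorem 3 recovers every factor from $\operatorname{poly}(m/(\kappa\varepsilon))$ samples, with an absolute exponent.

## 5 Local Metric Information

In the model of [2], the learner observes the images of the samples under an unknown smooth embedding $\Psi$ of $M$ in Euclidean space. The embedding preserves the Riemannian metric, so it reveals small distances.

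**Theorem 4 (Exponential lower bound; proof in Appendix D).** *Let $N$ be a connected Riemannian shape. There are $c,\varepsilon>0$, depending only on $N$, with the following property. Let $M=N^m$ carry the uniform law, and let*
$$2\log_2m+8\le n\le c\,e^{cm}.$$
*For every estimator there is a smooth isometric embedding of $M$, of reach at least $c$, for which the estimator achieves the accuracy of Theorem 3 with probability at most $1/4$. This holds even if $N$ and $m$ are known.*

**Remark 2.** For connected Riemannian factors the exponent is tight up to a logarithm. A $\kappa$-spread law dominates $\kappa^m\bigotimes_i\mu_i$, so $R^{O(m)}$ samples form a net of any prescribed inverse-polynomial radius. When the reach is bounded below, shortest paths in a neighbourhood graph then estimate all geodesic distances to inverse-polynomial accuracy [16], and Theorem 3 applies. For fixed $\kappa$ and $\varepsilon$, this takes $e^{O(m\log m)}$ samples.

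## 6 Conclusion

The cost of factorizing a product of orbits depends on what is known about its metric. An isometric embedding requires exponentially many samples in the worst case. Pairwise distances allow polynomial sample size and time, including for flat and strongly dependent factors.

## Appendix A: Limitations

The exponent in Theorem 3 is large, and our proof obtains it partly by compactness. We make no claim of practical efficiency. Homogeneity enters through (1), so factors such as intervals are not covered. We assume that the metric is given and do not address how to learn it. The embeddings in Theorem 4 have ambient dimension exponential in $m$.

## Appendix B: Details in Section 3

*Proof of Proposition 1.*

*Step 1: Embedding.* For each $x$, we have $k(x,\cdot)=\sum_s\lambda_s\varphi_s(x)\varphi_s$ in $L^2(\mu)$. This continuous function determines $x$, so the eigenfunctions separate points. As $t\downarrow0$, the stabilizers of $\Phi_t(x)$ thus decrease to the stabilizer of $x$. A decreasing chain of closed subgroups of a compact Lie group terminates. Hence some $\Phi_{t_0}$ is injective. An equivariant smooth map has constant rank, so $\Phi_{t_0}$ is a smooth embedding. This gives (a) for all $t\le t_0$.

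*Step 2: Failure of (b) gives an exact splitting.* Suppose (b) fails at level $t\le t_0$ for every $c>0$. By compactness of $N$ and of the Grassmannians, there is an admissible pair $E',E''$ such that for all $x,y$, some $z$ agrees with $x$ on $E'$ and with $y$ on $E''$.

A function in $E'\cap E''$ is then constant, hence zero. So $F_t=E'\oplus E''$. Let $\Pi_t$ be the projection onto $(E'')^\perp$ along $(E')^\perp$. The point $z=z_t(x,y)$ satisfies
$$\Phi_t(z)=\Pi_t\Phi_t(x)+(I-\Pi_t)\Phi_t(y).\tag{3}$$

Let $B$ be the orthogonal projection onto an eigenspace. By (1), the form $\langle u,Bu\rangle$ is constant on the vectors (3). Taking a difference in $x$ and a difference in $y$ gives $\langle\Pi_tu,B(I-\Pi_t)u'\rangle=0$ for all differences $u,u'$ of points of $\Phi_t(N)$. These differences span $F_t$.

Summing over $B$ shows that $\Pi_t$ is orthogonal. It then commutes with every $B$, so it preserves $F_{t_0}$. Its restriction to $F_{t_0}$ is neither $I$ nor $0$. Otherwise we would always have $z=x$, or always $z=y$, and one of $E',E''$ would vanish.

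*Step 3: Passing to the limit.* Suppose this happens for every $t\le t_0$. Along a sequence $t\to0$, the restrictions converge to a nontrivial orthogonal projection $\Pi$ of $F_{t_0}$. By (3), the map $\Phi_{t_0}$ identifies $N$ with the set $N'\times N''$, where $N'=\Pi\Phi_{t_0}(N)$ and $N''=(I-\Pi)\Phi_{t_0}(N)$. Both sets have more than one point.

For $x=(x',x'')$ and $y=(y',y'')$, the points $z_t(x,y)$ and $z_t(y,x)$ converge to $z=(x',y'')$ and $\bar z=(y',x'')$. By (3), every eigenfunction satisfies $\varphi(z)+\varphi(\bar z)=\varphi(x)+\varphi(y)$. Therefore
$$d^2(z,u)+d^2(\bar z,u)=d^2(x,u)+d^2(y,u)\qquad(u\in N).$$
The four equations for $u=x,y,z,\bar z$ give
$$d(x,z)=d(\bar z,y),\qquad d(x,\bar z)=d(z,y),\qquad d^2(x,y)=d^2(x,z)+d^2(x,\bar z).$$
Thus $N$ is a metric product, a contradiction. ∎

## Appendix C: Details in Section 4

### C.1 Sampling and Regularity

Let $q$ bound the dimensions of the shapes. In any factor, a ball of radius $s\le1$ has measure at least $s^q/C$, and $Cs^{-q}$ such balls cover the factor. We use two consequences.

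First, let $g$ be a Hilbert-valued function of at most two factors, with $\|g\|_{BL}\le L$ and $L\ge1$. Integrating over a ball of radius $\|g\|_\infty/(2L)$ about a maximum gives
$$\|g\|_\infty\le CL\,\|g\|_2^{1/(q+1)},\tag{4}$$
where $\|\cdot\|_2$ refers to the invariant measure.

Second, $T_i$ is within Frobenius distance $Cs$ of an operator of rank at most $Cs^{-q}$, because $k_i$ is Lipschitz. Taking $s=t^{1/(q+1)}$, its eigenvalues satisfy, for $t\le1$,
$$\#\{s:|\lambda_s|\ge t\}\le Ct^{-2},\qquad\sum_{|\lambda_s|<t}\lambda_s^2\le Ct^{1/C}.\tag{5}$$
Also $\|\varphi_s\|_{BL}\le C/|\lambda_s|$ and $t_i\ge R^{-C}$.

For $I\subset[m]$, let $Q_I$ be obtained from $P$ by independently resampling each coordinate $i\in I$ from $\mu_i$. Definition 2 says that $P\ge\kappa Q_{\{i\}}$. Resampling preserves inequalities between measures, so $P\ge\kappa^{|I|}Q_I$. Hence $\omega_I=dQ_I/dP\le\kappa^{-|I|}$. These weights are used only in the analysis.

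**Lemma 5.** *Let $\ell=\max\{4,r+1\}$ and $n\ge\delta^{-C}$. With probability at least $1-\varepsilon/2$,*
$$\big|\hat{\mathbb E}[\omega_Ig]-\mathbb E_{Q_I}g\big|\le\delta^2\|g\|_{BL}\tag{6}$$
*for all $|I|\le\ell$ and all functions $g$ of at most $\ell$ coordinates. On this event, the sample is dense in every product of at most $\ell$ factors, up to a negligible distance.*

*Proof.* Partition each product of at most $\ell$ factors into at most $\delta^{-C}$ cells of diameter at most $\delta^2\kappa^\ell/4$. Apply Hoeffding's inequality to $\omega_I$ times the indicator of each cell, and take a union bound over cells and index sets. Approximating $g$ by a function that is constant on cells gives (6). For density, apply (6) to a tent function of the coordinates in $I$. ∎

We assume this event from now on. For a mean-zero function $\varphi$ on $M_i$, define $u_\varphi=H\big(\omega_{\{i\}}(a)\varphi(a_i)\big)_a$. By (6), every Hilbert-valued $g$ on $M_j$ satisfies
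$$\Big\|\hat{\mathbb E}_a[u_\varphi(a)g(a_j)]-\mathbf 1_{i=j}\int\varphi g\,d\mu_i\Big\|\le C\delta^2\|\varphi\|_{BL}\|g\|_{BL}.\tag{7}$$
In particular, $\langle z_j(x),u_\varphi\rangle$ equals $\mathbf 1_{i=j}(T_i\varphi)(x)$ up to $C\delta^2\|\varphi\|_{BL}$.

### C.2 Proof of Proposition 2, and Explicit Harmonic Matrices

Each $z_i$ has mean zero under $\mu_i$, and $\|z_i\|_{BL}\le C$. Put $g_{ij}(x,y)=\langle z_i(x),Wz_j(y)\rangle$ and $h(a)=\langle z_a,Wz_a\rangle$. Then $h(a)\approx\sum_{l,l'}g_{ll'}(a_l,a_{l'})$.

Fix $i\ne j$. Under $Q_{\{i,j\}}$, the function $g_{ij}$ is orthogonal to every function that omits coordinate $i$ or coordinate $j$. So (6) gives
$$\hat{\mathbb E}\big[\omega_{\{i,j\}}\,g_{ij}\,(h-\hat{\mathbb E}h)\big]\approx2\|g_{ij}\|_2^2 .$$
By Cauchy–Schwarz, the left side is at most $C\kappa^{-2}\delta$. Now (4) proves the proposition. ∎

For $w\in V$, symmetry of $k_i$ gives
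$$K_iw=\hat{\mathbb E}_a[w(a)z_i(a_i)]=H\big(\langle z_i(a_i),w\rangle\big)_a .$$
Proposition 2 therefore implies
$$K_jWz_i(x)\approx0,\qquad K_jWK_i\approx0\qquad(i\ne j).\tag{8}$$
This holds for $W=W_0$, and for every $W\in\mathcal H$ with $\|W\|_F\le\gamma^{-C}$.

Each factor also contributes harmonic matrices. For $\alpha\le t\le t_i$, sum over the eigenfunctions of $T_i$ to define
$$W_{i,t}=\sum_{|\lambda_s|\ge t}u_{\varphi_s}\otimes u_{\varphi_s},\qquad W_i=W_{i,t_i}.$$
By (7), $\langle z_a,W_{i,t}z_a\rangle$ is within $(R/t)^C\delta^2$ of $\sum_{|\lambda_s|\ge t}\lambda_s^2\varphi_s(a_i)^2$, which is constant by (1). Hence
$$\operatorname{tr}W_{i,t}\le(R/t)^C,\qquad\mathcal E(W_{i,t})^{1/2}\le(R/t)^C\delta^2 .\tag{9}$$
The distance from any $W$ to $\mathcal H$ is at most $\mathcal E(W)^{1/2}/\delta$. Thus $W_{i,t}$ is negligibly far from $\mathcal H$. Moreover, $R^{-C}W_i\in\mathcal C$.

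### C.3 Step 1 Preserves Every Factor

Put $Y_i=UK_i$ and $y_i=Uz_i$. For $\varphi\in L^2(\mu_i)$, put $e_\varphi=\int\varphi\,y_i\,d\mu_i$. We have $\|U\|_F\le1$, $\|Y_i\|_F\le C$ and $\|K\|_F\le R^C$. By (7), $Y_ju_\varphi\approx\mathbf 1_{i=j}e_\varphi$ whenever $\varphi$ has mean zero and $\|\varphi\|_{BL}\le\gamma^{-C}$.

**Lemma 6.** *For every $\varphi\in F_i$, we have $\|e_\varphi\|^2\ge\eta\|\varphi\|_2^2$.*

*Proof.* Let $x_1,x_2,\dots$ be the eigenvalues of $\eta^{-1}KW_0K$. The sum of the singular values of $KU$ is at most $\|K\|_F\|U\|_F$. Therefore
$$\nu:=\sum_l\frac{x_l}{1+x_l}\le\sum_l\sqrt{x_l}\le R^C\eta^{-1/2}.$$

Take $W\in\mathcal C$, and let $\Lambda$ be the least number with $KWK\preceq\Lambda(\eta I+KW_0K)$. Put $s=1/(2\nu+2)$. Replacing $W_0$ by $(1-s)W_0$ lowers the objective by at most $2s\nu\le1$. Adding $sW$ then raises it by at least $\log(1+s\Lambda)$. Since $W_0$ is optimal to within $1$, we get $\log(1+s\Lambda)\le2$. So $\Lambda\le R^C\eta^{-1/2}$.

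Now let $\|\varphi\|_2=1$ and $W=R^{-C}W_i$. By (7),
$$\langle u_\varphi,KW_iKu_\varphi\rangle\approx\|T_i\varphi\|_2^2\ge R^{-C}.$$
As $\|u_\varphi\|\le R^C$, we conclude that
$$\|e_\varphi\|^2\approx\langle u_\varphi,KW_0Ku_\varphi\rangle\ge R^{-C}\eta^{1/2}-R^C\eta\ge2\eta.\qquad∎$$

### C.4 Step 2 Separates the Factors

Write $\mathcal A(W)=YWY^*$ and $\mathcal A_i(W)=Y_iWY_i^*$. For $W\in\mathcal H$ with $\|W\|_F\le\gamma^{-C}$, apply (8) to $W$ and to $W_0$. This gives
$$\mathcal A(W)\approx\sum_i\mathcal A_i(W),\qquad Y_i^*Y_j\approx0,\qquad\mathcal A_i(W)\mathcal A_j(W)\approx0\quad(i\ne j).\tag{10}$$
It follows that $\mathcal A_j(W)^2\approx\mathcal A_j(W)\mathcal A(W)$. Hence $\|\mathcal A_j(W)\|\le\|\mathcal A(W)\|$ up to a negligible error.

Set $A_i=\mathcal A_i(G)$ and $E_i=\{e_\varphi:\varphi\in F_i\}$.

**Lemma 7.** *With probability at least $1-\varepsilon/2$ over $G$, the following hold.*

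*(a) $\|G\|_F\le R^C/\zeta$, and $\|A\|_F,\|A_i\|_F\le R^C$ for all $i$.*

*(b) $\|A_ie\|\ge\eta^2\|e\|$ for all $i$ and $e\in E_i$.*

*(c) For $i\ne j$, no eigenvalue of $A_i$ of modulus greater than $\theta/2$ is within $2\gamma$ of an eigenvalue of $A_j$.*

*Proof.* *Step 1: Norms.* The covariance of $G$ is at most the identity. So for any operators $L,L'$,
$$\mathbb E\|LGL'\|_F^2\le\|L\|_F^2\|L'\|_F^2 .\tag{11}$$
Also $\dim\mathcal H_\zeta\le\|Y\|_F^4/\zeta^2$. Markov's inequality gives (a) with failure probability at most $\varepsilon/8$.

*Step 2: A direction that moves one factor.* Fix $i$ and $t\in\{t_i,\alpha\}$. Put $B_{i,t}=\sum_{|\lambda_s|\ge t}e_{\varphi_s}\otimes e_{\varphi_s}$, so that $\mathcal A_j(W_{i,t})\approx\mathbf 1_{i=j}B_{i,t}$.

Let $W'$ and $\bar W$ be the projections of $W_{i,t}$ onto $\mathcal H$ and $\mathcal H_\zeta$. Then $W'\approx W_{i,t}$ and $\|\mathcal A(W'-\bar W)\|\le\zeta(R/t)^C$. The observation after (10), applied to $W'-\bar W$, yields
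$$\|\mathcal A_j(\bar W)-\mathbf 1_{i=j}B_{i,t}\|\le\sqrt\zeta\qquad\text{for all }j.\tag{12}$$
In particular $\bar W\ne0$, by Lemma 6. Write $G=G^\perp+\xi\bar W$ with $G^\perp\perp\bar W$. Given $G^\perp$, the scalar $\xi$ is Gaussian, with density at most $\|\bar W\|_F\le(R/t)^C$.

*Step 3: Proof of (b).* Take $t=t_i$. By Lemma 6, $B_{i,t_i}\succeq\eta I$ on $E_i$. By (12), each ordered eigenvalue of the compression of $A_i$ to $E_i$ increases in $\xi$ at rate at least $\eta/2$. It therefore lies in $[-\eta^2,\eta^2]$ with probability at most $R^C\eta$. There are at most $mr$ such eigenvalues in total, so (b) fails with probability at most $\varepsilon/8$.

*Step 4: Large eigenvalues move.* Take $t=\alpha$. Let $\Pi_i$ be the spectral projection of $B_{i,\alpha}$ onto $[\alpha^3,\infty)$. We have $e_{\varphi_s}=\lambda_sUH(\varphi_s(a_i))_a$. So (1), (5) and Parseval's identity give
$$\int\|(I-\Pi_i)y_i\|^2d\mu_i\le\alpha^3\operatorname{rank}B_{i,\alpha}+\sum_{|\lambda_s|<\alpha}\lambda_s^2\le C\alpha^{1/C}.$$
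By (4), $\|(I-\Pi_i)Y_i\|_F\le\sup_x\|(I-\Pi_i)y_i(x)\|\le C\alpha^{1/C}$. By (11), except with probability $\varepsilon/8$,
$$\|(I-\Pi_i)A_i\|\le\theta/4\qquad\text{for all }i.\tag{13}$$
Under (13), a unit eigenvector $v$ of $A_i$ with eigenvalue of modulus greater than $\theta/2$ has $\|(I-\Pi_i)v\|\le1/2$. By (12), it satisfies $\langle v,\mathcal A_i(\bar W)v\rangle\ge\alpha^3/2$.

*Step 5: Proof of (c).* Fix $i\ne j$ and $G^\perp$. The values of $\xi$ for which (a) and (13) hold form an interval, since these conditions are convex. The ordered eigenvalues of $A_i$ are continuous and piecewise analytic in $\xi$. Their derivatives have the form $\langle v,\mathcal A_i(\bar W)v\rangle$ for a corresponding unit eigenvector $v$.

On our interval, an ordered eigenvalue $\lambda(\xi)$ thus increases at rate at least $\alpha^3/2$ whenever $|\lambda|>\theta/2$. In particular, $\{\lambda>\theta/2\}$ and $\{\lambda<-\theta/2\}$ are subintervals. By (12), an ordered eigenvalue $\lambda'(\xi)$ of $A_j$ moves at rate at most $\sqrt\zeta\le\alpha^3/4$. So on each subinterval, the set where $|\lambda-\lambda'|\le2\gamma$ has length at most $16\gamma/\alpha^3$.

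By (a), only the $R^C/\theta^2$ largest and smallest eigenvalues of each matrix can be involved. Summing over them and over $i,j$, the probability that (a) and (13) hold while (c) fails is at most $\alpha^{-C}\gamma\le\varepsilon/8$. ∎

We assume the conclusions of Lemma 7 from now on. There are at most $R^C/\theta^2$ seeds.

**Lemma 8.** *Each seed $v$ can be assigned a factor $i$ and a function $g_v\in F_i$ such that, for a negligible $\iota$ and all $a,b$,*
$$R^{-C}|g_v(a_i)-g_v(b_i)|-\iota\le\sigma_v(a,b)\le C\,d_i(a_i,b_i)+\iota .\tag{14}$$
*Each factor $i$ has a set of $\dim F_i$ seeds, called its core, whose functions $g_v$ form a basis of $F_i$ with least singular value at least $\theta^C$.*

*Proof.* *Step 1: The assignment.* Let $Av=\lambda v$ with $|\lambda|\ge\theta$, and put $v_j=A_jv/\lambda$. By (10), $v\approx\sum_jv_j$ and $(A_j-\lambda)v_j\approx0$. So $v_j\approx0$ unless $A_j$ has an eigenvalue within $\gamma$ of $\lambda$. By Lemma 7(c), this happens for at most one index. As $v$ is a unit vector, it happens for exactly one index $i$, and we assign $v$ to that factor. Then $v\approx A_iv/\lambda$. By (10), $Y_j^*v\approx0$ for $j\ne i$, and hence $Y^*v\approx K_iUv$.

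*Step 2: The two bounds.* For $W\in\mathcal H$ with $\|W\|_F\le1$, (8) now gives
$$\langle z_a-z_b,WY^*v\rangle\approx\langle z_i(a_i)-z_i(b_i),WK_iUv\rangle .$$
This proves the upper bound in (14). Define
$$g_v=\sum_{|\lambda_s|\ge t_i}\lambda_s\langle v,e_{\varphi_s}\rangle\varphi_s .$$
By (7), $\langle z_a,W_iY^*v\rangle\approx g_v(a_i)$. Using the projections of $\pm R^{-C}W_i$ onto $\mathcal H$ in the definition of $\sigma_v$ proves the lower bound.

*Step 3: The core.* Let $e\in E_i$ be a unit vector. By Lemma 6, $e=e_\varphi$ with $\|\varphi\|_2\le\eta^{-1/2}$. By (8) for $W_0$, we have $A_je\approx0$ for $j\ne i$. So $\|Ae\|\ge\eta^2/2$ by Lemma 7(b). Also $\langle v,e\rangle\approx0$ for every seed $v$ of another factor. On the other hand,
$$\|Ae\|^2\le\theta^2+R^C\sum_{\text{seeds }v}\langle v,e\rangle^2 .$$
The seeds of factor $i$ therefore contribute at least $\eta^C$ to the last sum.

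Since $\langle g_v,\varphi\rangle=\langle v,e_{T_i\varphi}\rangle$, Lemma 6 shows that these seeds satisfy $\sum_vg_v\otimes g_v\succeq\eta^CI$ on $F_i$. By the Cauchy–Binet formula, some $\dim F_i\le r$ of the $g_v$ have determinant of modulus at least $\theta^C$. Each has $\|g_v\|_2\le C$, which gives the bound on the least singular value. ∎

### C.5 Step 3 Finds Exactly the Factors

A core function has mean zero and norm at least $\theta^C$, so it oscillates by at least $\theta^C$. By (14) and density of the sample, no core seed is discarded.

*Different factors are never joined.* Suppose a set of at most $r+1$ seeds meets several factors. Let $S'$ be its seeds from one factor $i$, and let $S''$ be the rest. Given $a,b$, Lemma 5 supplies a sample $c$ negligibly close to $a$ in factor $i$ and to $b$ in the factors of $S''$. By (14), the set splits.

*All remaining seeds of one factor are joined.* Let $v$ be a remaining seed of factor $i$. We show that the core of $i$ together with $v$ does not split. Let $O$ be a nonempty subset of the core, and let $E=\operatorname{span}\{g_w:w\in O\}$. Lemma 8 gives
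$$\sigma_O(a,c)\le\gamma\quad\Longrightarrow\quad\|\Pi_E(\Phi_i(a_i)-\Phi_i(c_i))\|\le\theta^{-C}\gamma .\tag{15}$$
Suppose that $S',S''$ is a splitting.

- If both parts meet the core, their core seeds define complementary subspaces $E',E''$ of $F_i$. Choose samples $a,b$ negligibly close in factor $i$ to the points $x,y$ of Proposition 1(b). The sample $c$ given by the splitting contradicts that proposition, by (15).
- Otherwise, by symmetry, $S'$ is the core and $S''=\{v\}$. For any $a,b$, the corresponding $c$ has $d_i(a_i,c_i)\le\theta^{-C}\gamma$, by (15) and Proposition 1(a). Then $\sigma_v(a,b)\le\sigma_v(a,c)+\gamma\le\theta^{-C}\gamma<\alpha$. So $v$ would have been discarded.

Thus there is exactly one group $S_i$ for each factor. By Lemma 8 and Proposition 1(a),
$$\theta^Cd_i(a_i,b_i)-\iota\le\sigma_{S_i}(a,b)\le C\,d_i(a_i,b_i)+\iota .\tag{16}$$

### C.6 Proof of Theorem 3

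Fix $i,a,b$. For any $w_\pm\ge0$ of mean one, we have $f(c)\approx\sum_jf_j(c_j)$, where
$$f_j(x)=\hat{\mathbb E}_c\big[(w_+(c)-w_-(c))\,k_j(x,c_j)\big].$$
Each $f_j$ has mean zero under $\mu_j$, and $\|f_j\|_{BL}\le C$.

*Step 1: The linear program is feasible.* Let $w_+$ be proportional to $\omega_{\{i\}}$ times a tent function of radius $\gamma^2$ about $a_i$. Define $w_-$ in the same way about $b_i$. The supports are admissible by (16), and the normalizing constants are at least $\gamma^C$ by (6).

For $j\ne i$, (6) shows that both averages $\hat{\mathbb E}_c[w_\pm(c)k_j(x,c_j)]$ are negligibly far from the mean of $k_j(x,\cdot)$ under $P$. So $f_j\approx0$. Constraint (2) now follows from (16) and the Lipschitz bound on $f_i$.

*Step 2: Every solution is accurate.* By (2) and (16), $|f(c)-f(c')|\le L\,d_i(c_i,c'_i)+2\gamma$ with $L=C/\alpha$. The function
$$\bar f(x)=\min_c\{f(c)+L\,d_i(x,c_i)\}$$
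on $M_i$ has $\|\bar f\|_{BL}\le\alpha^{-C}$, and $|f(c)-\bar f(c_i)|\le2\gamma$ for all $c$. For $j\ne i$, (6) gives
$$\|f_j\|_2^2\approx\hat{\mathbb E}_c\big[\omega_{\{j\}}(c)\,f_j(c_j)\,(f(c)-\bar f(c_i))\big]\le R^C\gamma .$$
By (4), $\sum_{j\ne i}\|f_j\|_\infty\le R^C\gamma^{1/C}$.

The support constraints and (16) show that $f_i$ is uniformly within $\theta^{-C}\gamma$ of $k_i(\cdot,a_i)-k_i(\cdot,b_i)$. The values of this last function at $a_i$ and $b_i$ differ by $2d_i^2(a_i,b_i)$. Hence
$$\Big|\tfrac12\big(f(a)-f(b)\big)-d_i^2(a_i,b_i)\Big|\le\varepsilon^2,$$
and taking square roots gives the stated accuracy.

*Step 3: Resources.* Lemmas 5 and 7 fail with total probability at most $\varepsilon$. Every scale is a fixed power of $1/R$, which determines $p$. The algorithm solves one concave maximization over $\mathcal C$, a bounded convex set that contains a ball of inverse-polynomial radius. It performs linear algebra in dimension at most $n^2$, where each $\sigma_v(a,b)$ is the norm of a projection onto $\mathcal H$. It then runs $n^{O(r)}$ splitting tests and at most $n^3$ linear programs. ∎

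## Appendix D: Details in Section 5

*Proof of Theorem 4.* In this proof, $c$ and $C$ denote positive constants depending only on $N$. We use one elementary fact: the metric induced by a tensor product of maps into unit spheres is the sum of the metrics that they induce. The cross terms vanish because a unit vector is orthogonal to its derivative.

*Step 1: One factor.* Let $g$ be the Riemannian metric of $N$. Choose disjoint closed balls $B_1,B_2\subset N$ and a smooth map $f:N\to S^1$ equal to $(1,0)$ on $B_1$ and to $(0,1)$ on $B_2$. For large $\Lambda$, the tensor $g'=\Lambda^2g-f^*g_{S^1}$ is a Riemannian metric.

By Nash's theorem [17], a closed Riemannian manifold embeds smoothly and isometrically in an arbitrarily small ball of a fixed Euclidean space. Such a ball embeds isometrically in a flat torus inside a unit sphere. We obtain an isometric embedding $\psi_0$ of $(N,g')$ in a small spherical cap. It is bi-Lipschitz, so
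$$0\le\langle\psi_0(x),\psi_0(y)\rangle\le e^{-c\,d^2(x,y)}.$$
The map $\psi=f\otimes\psi_0$ takes values in a unit sphere and induces $\Lambda^2g$. It satisfies $|\langle\psi(x),\psi(y)\rangle|\le e^{-c\,d^2(x,y)}$, and $\psi(B_1)\perp\psi(B_2)$.

*Step 2: The product.* The map $\Psi(x)=\Lambda^{-1}\bigotimes_i\psi(x_i)$ is an isometric immersion of $M$. It is an embedding because
$$\|\Psi(x)-\Psi(y)\|^2\ge2\Lambda^{-2}\big(1-e^{-c\,d^2(x,y)}\big)\ge c\min\{d^2(x,y),1\}.$$

Consider a unit-speed geodesic with speed $s_i$ in factor $i$, so that $\sum_is_i^2=1$. The second derivative of $\Psi$ along it has one term of norm at most $Cs_i^2$ for each $i$. It also has mutually orthogonal terms of norm at most $Cs_is_j$, one for each $i<j$. Its norm is therefore at most $C$, independently of $m$.

Since $\Psi$ is also bounded, $\Psi(y)-\Psi(x)$ is within $C\min\{d^2(x,y),1\}$ of the tangent space at $\Psi(x)$. By Federer's formula [18, Theorem 4.18], the reach of a closed submanifold is the infimum of $\|v-u\|^2/(2\operatorname{dist}(v-u,T_u))$ over its distinct points $u,v$. So the reach of $\Psi(M)$ is at least $c$.

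*Step 3: The data carry no information.* The images of two samples are orthogonal if, in some factor, the first lies in $B_1$ and the second in $B_2$. All $n$ images are thus pairwise orthogonal, except with probability at most
$$n^2\big(1-\mu(B_1)\mu(B_2)\big)^m\le1/8 .$$
Compose $\Psi$ with a uniformly random orthogonal map. Given any latent sample with pairwise orthogonal images, the observations form a uniformly random orthogonal frame of vectors of length $\Lambda^{-1}$. The output of the estimator can therefore be coupled, with failure probability at most $1/8$, to an output independent of the latent sample.

*Step 4: An independent output fails.* The distance between two independent uniform points of $N$ has no atoms. Choose $\varepsilon$ so that every interval of length $2\varepsilon$ has probability at most $1/2$. A fixed matrix matches the first factor to within $\varepsilon$ on $\lfloor n/2\rfloor$ disjoint pairs of samples with probability at most $2^{-\lfloor n/2\rfloor}$. One of $m$ matrices does so with probability at most $m2^{-\lfloor n/2\rfloor}\le1/8$.

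The success probability, averaged over the orthogonal map, is thus at most $1/4$. Some fixed orthogonal map achieves this bound. ∎
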